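# Sparsity-based Multi-snapshot Spectral Estimation with Nonnegative Amplitudes: A Harmonic Mean Law for the Stability Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yu, Sabet, Pelkmans and Ammari showed that, for linearly independent amplitude vectors, the sparsest fit to multiple snapshots locates $n$ clustered point sources with an error of order $\mathrm{SRF}^{n-1}\sigma/\Omega$. The exponent $n$ cannot be lowered when the fit may use complex amplitudes. We determine how far it falls when the fit must be nonnegative and the sources switch on and off. We work in dimension one, with nonzero amplitudes of bounded dynamic range and a cluster whose diameter is at most a constant times $n$ times the minimum separation. Suppose that each source is on independently with probability $p$ in each of $T$ snapshots, where $T/\log n\to\infty$ and $\log T=o(n)$. Then, with probability tending to one, the exponent is $(1+o(1))\,2pn/(1+p)$. This is the harmonic mean of the number of sources and the expected number of active sources. No method that knows only nonnegativity and the number of sources has a smaller exponent. We also find the exponent for exponentially many snapshots, and show by examples that neither the assumption on the diameter nor the one on the dynamic range can be dropped.

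## 1. Introduction

This paper concerns the recovery of $n$ point sources with fixed locations from $T$ snapshots of noisy Fourier data. The amplitudes are unknown and change from one snapshot to the next. Liu, Yu, Sabet, Pelkmans and Ammari [1] analyzed the sparsest location set that fits all snapshots. They proved that it resolves separations of order $\sigma^{1/n}/\Omega$, with a location error of order $\mathrm{SRF}^{n-1}\sigma/\Omega$. Here $\sigma$ is the noise level, $\Omega$ is the cut-off frequency and $\mathrm{SRF}$ is the super-resolution factor. They also constructed a competing configuration which shows that the power $\sigma^{1/n}$ is optimal.

That competitor uses amplitudes of both signs. In PALM and STORM [13, 14], two of the applications that motivate [1], amplitudes are nonnegative and many of them vanish in each snapshot. It is therefore natural to add nonnegativity to the sparsest-fit problem. For a single snapshot, this constraint is known to leave the order of the resolution limit unchanged [5]. We show that for multiple snapshots it changes the exponent, and we find the new one.

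### 1.1 Our contribution and related work

Call $\kappa$ the *stability exponent* if the location error is of order $\mathrm{SRF}^{\kappa-1}\sigma/\Omega$; Section 2.1 gives the precise definition. Let each source be on independently with probability $p$ in each snapshot, so that about $s=pn$ sources are active at a time. Assume that the nonzero amplitudes lie in a fixed interval $[1,M]$ and that the diameter of the cluster is $O(nd_{\min})$, where $d_{\min}$ is the minimum separation.

Our main result (Theorem 2.2) states that, if $T/\log n\to\infty$ and $\log T=o(n)$, then with probability tending to one
$$
\kappa=(1+o(1))\,\frac{2ns}{n+s}=(1+o(1))\,\frac{2p}{1+p}\,n. \tag{1.1}
$$
This is smaller than the exponent $n$ given by joint sparsity. It is also smaller than the exponent $2s-1$ given by treating each snapshot separately. The theorem allows $T\ll n$. In that case the amplitude matrix is rank deficient and the estimates of [1] do not apply.

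The law (1.1) follows from two deterministic results. Both depend on the on/off pattern through the least number of pairs of adjacent sources that cover the active ones. Theorem 2.1 is the upper bound, and Proposition 2.3 is the lower bound. Proposition 2.4 shows that the exponent can be larger by a constant factor if the assumption on the diameter or on the dynamic range is removed.

The closest earlier work is [1]. The same power $\mathrm{SRF}^{n-1}$ appears in the analysis of multi-snapshot ESPRIT by Li, Zhu, Gao and Liao [2], and in its recent refinement by Huang and Liu [3]. Both assume that the amplitude matrix has full row rank, and neither uses signs. For one snapshot with $s$ sources, the worst-case exponent is $2s-1$, both for complex amplitudes [4] and for positive ones [5, 6]. Limits on the acquisition rate in localization microscopy were studied in a different model by Small [15].

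Several ingredients of our proofs are classical. Nonnegative test functions with double zeros at the active sources are used in [7, 8]. Replacing two double zeros by one pair of adjacent simple zeros is Gale's evenness condition for cyclic polytopes [9]; see [10] for the connection between these polytopes and nonnegative recovery. Our localizing polynomial is a version of Ingham's product [12]. The question is also related to the rigidity of nonnegative matrix factorizations [11].

The main difficulty is that a test polynomial with simple zeros reacts to all location errors at once, with both signs and with exponentially different weights. Double zeros avoid this, but at twice the degree. We show that a small additional degree suffices to make a single error, of our choosing, dominate all the others.

### 1.2 Organization of the paper

Section 2 sets up the problem, states the results and discusses them. Section 3 constructs the test polynomials. Section 4 proves Theorems 2.1 and 2.2. Appendix A proves the two propositions, and Appendix B contains the probabilistic estimates.

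## 2. Recovery with nonnegative amplitudes

### 2.1 Problem setting

Let $n\geqslant2$ and $c_0\geqslant1$. As in [1], the locations $y_1<\dots<y_n$ lie in the interval $\mathcal O=[-\frac{c_0n\pi}{4\Omega},\frac{c_0n\pi}{4\Omega}]$. The measure in snapshot $t$ is $\mu_t=\sum_j a_{j,t}\delta_{y_j}$, and the data are
$$
\mathbf Y_t(\omega)=\mathcal F[\mu_t](\omega)+\mathbf W_t(\omega),\qquad \mathcal F[\mu](\omega)=\int e^{iy\omega}\,d\mu(y),\qquad |\omega|\leqslant\Omega,\quad 1\leqslant t\leqslant T .
$$
We assume $\|\mathbf W_t\|_\infty<\sigma$, where the norm is taken over $[-\Omega,\Omega]$. We write
$$
d_{\min}=\min_j\,(y_{j+1}-y_j),\qquad \mathrm{SRF}=\frac{\pi}{\Omega d_{\min}} .
$$

Throughout, the amplitude matrix $\mathbf A=(a_{j,t})$ is nonnegative. The active set of snapshot $t$ is $S_t=\{j:a_{j,t}>0\}$. The reconstruction is the program of [1] with a sign constraint:
$$
\min_{Z\subset\mathcal O}\#Z\quad\text{subject to}\quad \|\mathcal F[\widehat\mu_t]-\mathbf Y_t\|_\infty<\sigma\ \ (1\leqslant t\leqslant T)\ \text{ for some measures }\widehat\mu_t\geqslant0\text{ on }Z. \tag{2.1}
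$$
The program is given neither $n$ nor the sets $S_t$. We list the points $\widehat y_j$ of a solution in increasing order.

A *shape* is an increasing vector $x\in\mathbb R^n$ whose smallest gap is $1$. Place the sources at $y=dx$, so that $d_{\min}=d$. The *stability exponent* $\kappa(x,\mathbf A)$ is the infimum of all $k>0$ with the following property. There is $C>0$ such that, whenever $\mathrm{SRF}\geqslant C$ and $\sigma\leqslant \mathrm{SRF}^{-k}/C$, every solution of (2.1), for every admissible noise, has exactly $n$ points and satisfies
$$
\max_j|\widehat y_j-y_j|\leqslant \frac{C}{\Omega}\,\mathrm{SRF}^{k-1}\sigma .
$$
By [1, Theorem 2.1], $\kappa(x,\mathbf A)\leqslant n$ when $\mathbf A$ has rank $n$.

### 2.2 Main results

Let $B$ be a set of at least two consecutive integers. We denote by $D(S,B)$ the least number of pairs $\{i,i+1\}\subset B$ whose union contains $S\cap B$. We abbreviate $D(S)=D(S,\{1,\dots,n\})$.

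Fix an index $j$. For $h\geqslant1$, the two *$j$-blocks of order $h$* are the sets
$$
\Big\{j+l:\ \tfrac{h(h+1)}2\leqslant l<\tfrac{(h+1)(h+2)}2\Big\},\qquad \Big\{j-l:\ \tfrac{h(h+1)}2\leqslant l<\tfrac{(h+1)(h+2)}2\Big\}.
$$
Each has $h+1$ elements, and the $j$-blocks partition $\mathbb Z\setminus\{j\}$. A block is *complete* if it is contained in $\{1,\dots,n\}$.

Snapshot $t$ is *$(\beta,R)$-good for $j$* if
$$
S_t\cap[j-R,j+R]=\{j\}\qquad\text{and}\qquad 2D(S_t,B)\leqslant\beta\,\#B\ \text{ for every complete $j$-block }B. \tag{2.2}
$$
This condition involves only the on/off pattern.

**Theorem 2.1.** *Let $\beta,\varepsilon\in(0,1)$ and $\Lambda,M\geqslant1$. There are constants $R=R(\varepsilon,\Lambda,M)$, $n_0=n_0(\varepsilon,\Lambda)$ and $C=C(\Lambda)$ such that the following holds for $n\geqslant n_0$. Suppose that the nonzero entries of $\mathbf A$ lie in $[1,M]$, that every source has a $(\beta,R)$-good snapshot, that $y_n-y_1\leqslant\Lambda n d_{\min}$, and that*
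$$
d_{\min}\geqslant\frac{10\pi c_0}{\Omega}\,\sigma^{1/\lceil\varepsilon n\rceil}. \tag{2.3}
$$
*Then every solution of (2.1) has exactly $n$ points, $|\widehat y_j-y_j|<d_{\min}/4$ for all $j$, and*
$$
|\widehat y_j-y_j|\leqslant\frac{C^nc_0^{k}}{\Omega}\,\mathrm{SRF}^{k-1}\sigma,\qquad k=\lceil(\beta+\varepsilon)n\rceil . \tag{2.4}
$$

The radius $R$ does not depend on $n$. Good snapshots therefore need not be rare, as the next theorem shows.

Fix $p\in(0,1)$, put $\beta_0=2p/(1+p)$, and define
$$
I(\beta)=\frac\beta2\log\frac{\beta}{(2-\beta)p}+(1-\beta)\log\frac{2(1-\beta)}{(2-\beta)(1-p)},\qquad 0\leqslant\beta\leqslant\beta_0 .
$$
This equals $1-\beta/2$ times the relative entropy of $\mathrm{Bernoulli}(\beta/(2-\beta))$ with respect to $\mathrm{Bernoulli}(p)$. Hence $I$ is continuous and decreases strictly from $\log\frac1{1-p}$ to $0$. For $0\leqslant\tau<\log\frac1{1-p}$, let $\beta_\tau$ be the solution of $I(\beta_\tau)=\tau$.

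**Theorem 2.2.** *Fix $p\in(0,1)$, $\Lambda,M\geqslant1$, $0\leqslant\tau<\log\frac1{1-p}$ and $\varepsilon>0$. Let the events $\{j\in S_t\}$ be independent, each of probability $p$. Let $n\to\infty$ with*
$$
T/\log n\to\infty,\qquad (\log T)/n\to\tau .
$$
*With probability tending to one,*
$$
|\kappa(x,\mathbf A)-\beta_\tau n|\leqslant\varepsilon n
$$
*holds simultaneously for all shapes with $x_n-x_1\leqslant\Lambda n$ and all matrices $\mathbf A$ with active sets $S_t$ and nonzero entries in $[1,M]$.*

The case $\tau=0$ is (1.1). The proof shows that in this case $T\geqslant C(p,\varepsilon,\Lambda,M)\log n$ is enough. The order $\log n$ is necessary, since with $o(\log n)$ snapshots some source is, with high probability, never on. The theorem also shows that further snapshots do not change the leading term of the exponent until their number is exponential in $n$.

### 2.3 Comparison with signed fits and with the single snapshot case

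If the fit may be signed, Lagrange interpolation matches the first $n$ moments of every snapshot on any $n$ points. The exponent is then at least $n$ for every $\mathbf A$; this is the construction of [1, Proposition 2.2]. If the snapshots are processed one at a time, the worst-case exponent is $2\,\#S_t-1$ [5, 6]. For $\tau=0$, the leading coefficients of $n$ compare as follows.

| Information used | General $p$ | $p=1/4$ | $p=1/2$ | $p=3/4$ |
|---|---|---|---|---|
| Common locations | $\geqslant1$ | $\geqslant1$ | $\geqslant1$ | $\geqslant1$ |
| Positivity and sparsity, one snapshot at a time | $2p$ | $1/2$ | $1$ | $3/2$ |
| Common locations and nonnegativity | $2p/(1+p)$ | $2/5$ | $2/3$ | $6/7$ |

In [1], the separation condition and the error bound have the same exponent. Under nonnegativity they split, since (2.3) has a much smaller exponent than (2.4) when $\varepsilon$ is small. Our optimality claims concern the error bound (2.4).

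### 2.4 Lower bounds for the stability estimate

The first lower bound holds for every shape and every nonnegative amplitude matrix.

**Proposition 2.3.** *Let $x$ be a shape and suppose that $k_*=2\min_tD(S_t)-2\geqslant1$. There are $\gamma_0\in(0,\frac12)$ and $C_0>0$, depending on $x$ and $\mathbf A$, with the following property. For $y=dx$, $\Omega d\leqslant1$ and $0<\gamma\leqslant\gamma_0$, there are nonnegative measures $\widehat\mu_t$ on the translated points $y_j+\gamma d$ such that*
$$
\|\mathcal F[\widehat\mu_t]-\mathcal F[\mu_t]\|_\infty\leqslant C_0\gamma(\Omega d)^{k_*},\qquad 1\leqslant t\leqslant T .
$$
*Moreover, $\kappa(x,\mathbf A)\geqslant k_*$.*

Choose $\gamma=\min\{\gamma_0,\ \sigma/(2C_0(\Omega d)^{k_*})\}$. The same data then arise from two nonnegative configurations with $n$ locations each. On one of the two, any method has an error of order at least $\min\{d,\ \mathrm{SRF}^{k_*-1}\sigma/\Omega\}$. The second configuration may have small positive amplitudes where the first has zeros. The bound therefore does not apply to a method that is told the sets $S_t$.

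The next result examines the two assumptions of Theorem 2.2. Let $P_t$ be the number of pairs $\{2i-1,2i\}$, $1\leqslant i\leqslant n/2$, that meet $S_t$.

**Proposition 2.4.** *Suppose that every source is on in at least one snapshot.*

*(a) For every shape and every $\mathbf A$, we have $\kappa(x,\mathbf A)\leqslant2\max_j\min_{t:\,j\in S_t}\#S_t$.*

*(b) For every $\mathbf A$ there is a shape with $\kappa(x,\mathbf A)\geqslant2\min_tP_t$.*

*(c) For every shape and every family of active sets, there is a matrix $\mathbf A$ with these active sets and $\kappa(x,\mathbf A)\geqslant2\min_t\#S_t-1$.*

Consider the random model with $\tau=0$. By Hoeffding's inequality, with probability tending to one, the bounds in (a) and (c) are $(2p+o(1))n$ and the bound in (b) is $(2p-p^2+o(1))n$. Note that
$$
\frac{2p}{1+p}<2p-p^2<2p .
$$
Thus, without a bound on the dynamic range, the worst-case exponent is $(2p+o(1))n$. With a bounded dynamic range but no bound on the diameter, it lies between $(2p-p^2+o(1))n$ and $(2p+o(1))n$. We do not determine its exact value in the latter case, and we do not treat higher dimensions.

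## 3. Test polynomials for nonnegative fits

### 3.1 Notation and preliminaries

In this section, $x_1<\dots<x_n$ are real nodes with gaps at least $1$, and $x_n-x_1\leqslant L:=2\Lambda n$. We set
$$
\nu_t=\sum_ia_{i,t}\delta_{x_i},\qquad \|q\|_j=\max_{|u-x_j|\leqslant L}|q(u)|,\qquad \Phi_i(u)=\log\max\{|u-x_i|,\tfrac12\}.
$$

**Lemma 3.1.** *For $\eta\in(0,1)$ there is an even real polynomial $K$ of degree at most $3\eta L$ with $K(0)=1$ and*
$$
|K(u)|\leqslant\min\big\{1,\ e^{1-(\eta|u|/9)^{2/3}}\big\},\qquad |u|\leqslant L .
$$

*Proof.* For odd $N$, the function
$$
K_N(u)=\frac{\sin(N\arcsin(u/L))}{Nu/L}
$$
is an even polynomial of degree $N-1$. It satisfies $K_N(0)=1$ and $|K_N(u)|\leqslant\min\{1,L/(N|u|)\}$ on $[-L,L]$.

Let $N_l$ be the largest odd integer not exceeding $\max\{1,\eta Ll^{-3/2}\}$, and put $K=\prod_{l\geqslant1}K_{N_l}$. All but finitely many factors equal $1$, and $\deg K\leqslant\eta L\sum_l l^{-3/2}\leqslant3\eta L$. Since $N_l\geqslant\eta Ll^{-3/2}/3$, every factor with $l\leqslant(\eta|u|/9)^{2/3}$ has modulus at most $1/3$ at $u$. The bound follows. ∎

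The second lemma controls the logarithmic potential of a signed mass distribution that is well balanced around $x_j$.

**Lemma 3.2.** *Let $|z_l-x_l|\leqslant\frac14$ for all $l$, and fix $j$. Let $c_1,\dots,c_n$ be real numbers with $|c_j|\leqslant1$. Suppose that, for every $l\ne j$, the sum of the $c_i$ over the indices from $j$ (excluded) to $l$ (included) has modulus at most $6\sqrt{|l-j|}$. Then, for $i\neq j$ and $r=|x_i-x_j|$,*
$$
\Big|\sum_lc_l\big(\Phi_i(z_l)-\Phi_j(z_l)\big)\Big|\leqslant C_1\sqrt r\,\log(2+r),
$$
*where $C_1$ is an absolute constant.*

*Proof.* Translate so that $x_j=0$, and put $\psi=\Phi_i-\Phi_j$. This function is Lipschitz and tends to $0$ at infinity. The term $l=j$ has modulus at most $\log(2r+1)$. By symmetry, it suffices to treat the terms $l>j$.

Let $G(u)=\sum_{l>j,\ z_l\leqslant u}c_l$. Since $z_l\geqslant\frac34(l-j)$, we have $|G(u)|\leqslant7\sqrt u$ for $u\geqslant0$. Also,
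$$
\sum_{l>j}c_l\psi(z_l)=-\int_0^\infty G(u)\psi'(u)\,du .
$$
On $[0,2r]$, each of $\Phi_i$ and $\Phi_j$ has total variation at most $2\log(6r)$. This interval therefore contributes at most $28\sqrt{2r}\log(6r)$. For $u>2r$,
$$
|\psi'(u)|=\frac{r}{u\,|u-x_i|}\leqslant\frac{2r}{u^2},
$$
so the remaining integral is at most $28r/\sqrt{2r}$. Since $r\geqslant1$, the lemma follows. ∎

### 3.2 Construction of the test polynomials

**Theorem 3.3.** *Let $\beta,\eta\in(0,1)$ and $\Lambda,M\geqslant1$. There are $R=R(\eta,M)$ and $C_2=C_2(\Lambda)$ with the following property. Suppose that the nonzero entries of $\mathbf A$ lie in $[1,M]$ and that every index has a $(\beta,R)$-good snapshot.*

*(i) For each $j$ there are $t$ and a real polynomial $q$ of degree at most $6\eta L+2$ such that*
$$
q(u)\geqslant0\ \text{ for }|u-x_j|\geqslant\tfrac14,\qquad \|q\|_j\leqslant L^2,\qquad \int q\,d\nu_t\leqslant-\tfrac1{32}.
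$$

*(ii) Let $z_l=x_l+\Delta_l$, where $0<\max_l|\Delta_l|\leqslant\frac14$. There are $j$, $t$ and a nonzero real polynomial $q$ of degree at most $\beta n+6\sqrt n+6\eta L+2$ such that*
$$
q(z_l)\geqslant0\ \text{ for all }l,\qquad \int q\,d\nu_t\leqslant-C_2^{-n}\,\|q\|_j\,\max_l|\Delta_l| .
$$

*Proof.* **Step 1. The choice of $R$, and part (i).** Let $K$ be given by Lemma 3.1, and define
$$
f(r)=r^2\exp\Big(C_1\sqrt r\log(2+r)+2-2(\eta r/9)^{2/3}\Big).
$$
The series $\sum_{m\geqslant1}\max_{[m,m+1]}f$ converges. For fixed $j$, write $r_i=|x_i-x_j|$. We have $r_i\geqslant|i-j|$, and each interval $[m,m+1)$ contains $r_i$ for at most two indices $i$. We can therefore choose $R=R(\eta,M)$ so that
$$
\sum_{i:\,|i-j|>R}f(r_i)\leqslant\frac1{32M} \tag{3.1}
$$
for every $j$ and every admissible set of nodes.

For (i), let $t$ be good for $j$ and take $q(u)=\big((u-x_j)^2-\frac1{16}\big)K(u-x_j)^2$. The source $j$ contributes at most $-\frac1{16}$ to $\int q\,d\nu_t$. By (2.2) and (3.1), the other active sources contribute at most $\frac1{32}$. The remaining assertions of (i) are immediate.

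**Step 2. The choice of $j$ in part (ii).** Define the weights
$$
w_i=\exp\Big(\beta\sum_{l=1}^n\Phi_i(z_l)\Big),\qquad 1\leqslant i\leqslant n .
$$
Choose $j$ to maximize $|\Delta_j|w_j$. Then $\Delta_j\ne0$. Let $t$ be good for $j$.

**Step 3. A polynomial that vanishes near the other active sources.** By (2.2), in each complete $j$-block $B$ we can choose exactly $\lfloor\beta\,\#B/2\rfloor$ pairs $\{l,l+1\}\subset B$, with repetitions allowed, that cover $S_t\cap B$. To each chosen pair we attach the factor $(u-z_l)(u-z_{l+1})$. To each index $l\in\{1,\dots,n\}$ in an incomplete block we attach the factor $(u-z_l)^2$. Let
$$
Q(u)=\prod_{l}(u-z_l)^{m_l}
$$
be the product of all these factors. Then $m_j=0$, and $m_i\geqslant1$ for $i\in S_t\setminus\{j\}$.

The points $z_l$ are increasing, so every factor is nonnegative at all of them. Every factor is also positive at $x_j$, because its two zeros lie on the same side of $x_j$. Thus
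$$
Q(z_l)\geqslant0\ \text{ for all }l,\qquad Q(x_j)>0 .
$$
The incomplete blocks contain at most $\sqrt{2n}$ indices of $\{1,\dots,n\}$ on each side of $j$. Hence $k_0:=\deg Q\leqslant\beta n+6\sqrt n$.

Put $c_l=m_l-\beta$. The sum of the $c_l$ over a complete block has modulus at most $2$. Their sum over any part of a block of order $h$ has modulus at most $2(h+1)$. If $l$ lies in a block of order $h$, the partial sum in Lemma 3.2 is therefore at most
$$
2(h-1)+2(h+1)=4h\leqslant6\sqrt{|l-j|}
$$
in modulus. So Lemma 3.2 applies.

For $l\neq i$ we have $|x_i-z_l|\geqslant\frac34$, and hence $\Phi_i(z_l)=\log|x_i-z_l|$. If $i\in S_t\setminus\{j\}$, then $m_i\geqslant1$ gives $|\Delta_i|^{m_i}\leqslant2|\Delta_i|\,e^{m_i\Phi_i(z_i)}$. Consequently,
$$
\frac{|Q(x_i)|}{Q(x_j)}\leqslant2|\Delta_i|\,\frac{w_i}{w_j}\exp\Big(\sum_lc_l\big(\Phi_i(z_l)-\Phi_j(z_l)\big)\Big)\leqslant2|\Delta_j|\,e^{C_1\sqrt{r_i}\log(2+r_i)} . \tag{3.2}
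$$
The last inequality uses Lemma 3.2 and the choice of $j$.

**Step 4. The test polynomial.** Put
$$
b(u)=(u-z_j)\big(u-x_j+\tfrac12\operatorname{sign}\Delta_j\big),\qquad q(u)=b(u)\,Q(u)\,K(u-x_j)^2 .
$$
The degree of $q$ is as claimed. No $z_l$ lies strictly between the two zeros of $b$, so $q(z_l)\geqslant0$ for all $l$.

We have $b(x_j)=-|\Delta_j|/2$, and $|b(x_i)|\leqslant2r_i^2$ for $i\neq j$. By (2.2), (3.1) and (3.2),
$$
\int q\,d\nu_t\leqslant|\Delta_j|\,Q(x_j)\Big(-\frac12+4M\sum_{|i-j|>R}f(r_i)\Big)\leqslant-\frac14|\Delta_j|\,Q(x_j). \tag{3.3}
$$

**Step 5. Normalization.** In this step, $C$ denotes constants depending only on $\Lambda$.

The total multiplicity in any block is at most twice the number of its indices in $\{1,\dots,n\}$. In particular, $k_0\leqslant2n$. Within a block, $|l-j|$ varies by a factor of at most $3$. Therefore
$$
\sum_{l\ne j}m_l\log\frac{n}{|l-j|}\leqslant4\sum_{l=1}^n\log\frac{3n}{l}\leqslant4n\log(3e).
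$$
Since $|x_j-z_l|\geqslant\frac34|l-j|$, it follows that $Q(x_j)\geqslant(3n/4)^{k_0}(3e)^{-4n}$. On the other hand, $\|q\|_j\leqslant(3L)^{k_0+2}$. As $L=2\Lambda n$, we obtain
$$
\|q\|_j\leqslant C^nQ(x_j). \tag{3.4}
$$

Finally, for every $i$,
$$
\tfrac12\big(\tfrac34\big)^{n-1}(i-1)!\,(n-i)!\leqslant w_i^{1/\beta}\leqslant(2L)^n,
$$
and $(i-1)!\,(n-i)!\geqslant2^{1-n}(n-1)!\geqslant 2^{1-n}n^{n-1}e^{-n}$. Hence $w_j/w_i\leqslant C^n$ for all $i$. By the choice of $j$, this gives $\max_i|\Delta_i|\leqslant C^n|\Delta_j|$. Together with (3.3) and (3.4), this proves (ii). ∎

## 4. Proofs of Theorems 2.1 and 2.2

### 4.1 Proof of Theorem 2.1

We first pass from Fourier data to polynomials. Write $d=d_{\min}$ and define
$$
\theta=\frac{\Omega}{2c_0n},\qquad X(y)=\frac{\sqrt2\,\sin(\theta y)}{\theta d},\qquad x_j=X(y_j).
$$
On $\mathcal O$ we have $|\theta y|\leqslant\pi/8$, and so
$$
1/d\leqslant X'(y)\leqslant\sqrt2/d . \tag{4.1}
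$$
The nodes $x_j$ thus have gaps at least $1$ and diameter at most $L=2\Lambda n$, as required in Section 3. Note also that $c_0\mathrm{SRF}\geqslant1$, because $(n-1)d$ does not exceed the length of $\mathcal O$.

**Lemma 4.1.** *Suppose that $\|\mathcal F[\widehat\mu_t]-\mathbf Y_t\|_\infty<\sigma$. Then, for every $j$ and every polynomial $q$ of degree at most $k$, where $k\leqslant2n$,*
$$
\Big|\int q(X(y))\,d(\widehat\mu_t-\mu_t)(y)\Big|\leqslant2\sigma\,(5c_0\mathrm{SRF})^k\,\|q\|_j .
$$

*Proof.* Write $q(u)=\sum_{l=0}^kq_l\big((u-x_j)/L\big)^l$. By Bernstein's growth estimate, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the unit circle. Cauchy's inequalities then give
$$
\sum_l|q_l|\leqslant(k+1)(1+\sqrt2)^k\|q\|_j\leqslant5^k\|q\|_j .
$$

The function $(X(y)-x_j)/L$ is a trigonometric polynomial with frequencies $0$ and $\pm\theta$. The moduli of its coefficients sum to at most
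$$
\frac{2\sqrt2}{\theta dL}=\frac{2\sqrt2\,c_0}{\Lambda\Omega d}\leqslant c_0\mathrm{SRF}.
$$
Hence $q\circ X$ has frequencies in $[-k\theta,k\theta]\subset[-\Omega,\Omega]$, and the moduli of its coefficients sum to at most $(5c_0\mathrm{SRF})^k\|q\|_j$. It remains to use $\|\mathcal F[\widehat\mu_t]-\mathcal F[\mu_t]\|_\infty<2\sigma$. ∎

*Proof of Theorem 2.1.* Take $\eta=\varepsilon/(50\Lambda)$, so that $6\eta L\leqslant\varepsilon n/4$. Let $R$ be given by Theorem 3.3. Choose $n_0$ so that, for $n\geqslant n_0$,
$$
6\sqrt n+6\eta L+2\leqslant\varepsilon n,\qquad 64L^2<2^{\varepsilon n}.
$$
Let $Z$ be a solution of (2.1), with measures $\widehat\mu_t$. The true locations are feasible, so $\#Z\leqslant n$.

**Step 1. The number of points.** Put $k_1=\lceil\varepsilon n\rceil$. Condition (2.3) says that $\sigma(10c_0\mathrm{SRF})^{k_1}\leqslant1$.

Suppose that, for some $j$, the set $X(Z)$ misses the interval $(x_j-\frac14,x_j+\frac14)$. Let $t$ and $q$ be given by Theorem 3.3(i). Then $\int q\circ X\,d\widehat\mu_t\geqslant0$, and Lemma 4.1 yields
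$$
\frac1{32}\leqslant2\sigma(5c_0\mathrm{SRF})^{k_1}L^2\leqslant2^{1-k_1}L^2<\frac1{32},
$$
which is a contradiction.

These $n$ intervals are disjoint. Therefore $\#Z=n$, and $z_j=X(\widehat y_j)$ satisfies $|z_j-x_j|<\frac14$. By (4.1),
$$
|\widehat y_j-y_j|\leqslant d\,|z_j-x_j|<d/4 .
$$

**Step 2. The error bound.** If $z_j=x_j$ for all $j$, there is nothing to prove. Otherwise, apply Theorem 3.3(ii). The resulting polynomial has degree at most $k=\lceil(\beta+\varepsilon)n\rceil\leqslant2n$ and is nonnegative on $X(Z)$. Lemma 4.1 gives
$$
C_2^{-n}\max_l|z_l-x_l|\leqslant2\sigma(5c_0\mathrm{SRF})^k .
$$
Multiplying by $d=\pi/(\Omega\,\mathrm{SRF})$ and using (4.1), we obtain (2.4). ∎

### 4.2 Proof of Theorem 2.2

We may assume that $\varepsilon<\beta_\tau$.

**Step 1. Lower bound.** Put $\beta=\beta_\tau-\varepsilon/2$, so that $I(\beta)>\tau$. By Lemma B.1 and a union bound, the probability that $2D(S_t)\leqslant\beta n$ for some $t$ is at most
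$$
Te^{-nI(\beta)+o(n)}\to0 .
$$
Outside this event, Proposition 2.3 gives $\kappa(x,\mathbf A)\geqslant\beta n-2$ for every $x$ and $\mathbf A$.

**Step 2. Good snapshots exist.** Choose $\beta\in(\beta_\tau,\beta_\tau+\varepsilon/3)$ with $\beta<1$. If $\tau>0$, require also that $\beta<\beta_0$. Let $R$ be given by Theorem 2.1 with $\varepsilon/3$ in place of $\varepsilon$. Enlarge it so that $[j-R,j+R]\setminus\{j\}$ is a union of $j$-blocks.

Distinct blocks are independent. The probability $\pi_j$ that a given snapshot is good for $j$ therefore satisfies
$$
\pi_j\geqslant p(1-p)^{2R}\prod_B\mathbb P\big(2D(S_1,B)\leqslant\beta\,\#B\big), \tag{4.2}
$$
where the product runs over the complete $j$-blocks.

Suppose first that $\tau=0$, so that $\beta>\beta_0$. Every factor in (4.2) is positive. By Lemma B.1, the factors of order $h$ are at least $1-Ce^{-ch}$, and there are at most two of each order. Thus $\pi_j\geqslant\pi_*>0$, uniformly in $n$ and $j$. The probability that some source has no good snapshot is at most $ne^{-\pi_*T}\to0$.

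Now suppose that $\tau>0$. Then $I(\beta)<\tau$, and we fix $I'\in(I(\beta),\tau)$. By Lemma B.1, each factor in (4.2) is at least $ce^{-I'\#B}$ for a constant $c>0$. There are $O(\sqrt n)$ factors, so $\pi_j\geqslant e^{-I'n-O(\sqrt n)}$ uniformly in $j$. Thus $T\min_j\pi_j$ grows exponentially in $n$. Again, every source has a good snapshot with probability tending to one.

**Step 3. Upper bound.** Assume that every source has a good snapshot, and put $k=\lceil(\beta+\varepsilon/3)n\rceil$. If $\sigma\leqslant(10c_0\mathrm{SRF})^{-k}$, then (2.3) holds with $\varepsilon/3$ in place of $\varepsilon$. For large $n$, Theorem 2.1 therefore gives
$$
\kappa(x,\mathbf A)\leqslant k\leqslant(\beta_\tau+\varepsilon)n .
$$
The events in Steps 1 and 2 depend only on the sets $S_t$. The conclusion thus holds simultaneously for all admissible $x$ and $\mathbf A$. ∎

## Appendix A. Proofs of Propositions 2.3 and 2.4

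For a shape $x$, write $\nu_t=\sum_ia_{i,t}\delta_{x_i}$. We need two lemmas.

**Lemma A.1.** *Let $k\geqslant1$ be an integer, and let $\widehat x\neq x$ be an increasing vector in $\mathbb R^n$. Suppose that, for each $t$, some nonnegative measure on the points of $\widehat x$ has the same moments of orders $0,\dots,k-1$ as $\nu_t$. Then $\kappa(x,\mathbf A)\geqslant k$.*

*Proof.* Dilate all measures by $d$. By Taylor's formula, their Fourier data differ by at most $C(\Omega d)^k$ for small $d$. Take zero noise and $\sigma=2C(\Omega d)^k$. Then $d\widehat x$ is feasible for (2.1). Either the solutions have fewer than $n$ points, or $d\widehat x$ is a solution whose error is a fixed positive multiple of $d$.

If some $k'<k$ had the property in the definition of $\kappa$, then for small $d$ every solution would have $n$ points and an error of order $d\,\mathrm{SRF}^{k'-k}=o(d)$. This excludes both alternatives. ∎

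The next lemma is a form of Gale's evenness condition [9].

**Lemma A.2.** *Let $q$ be a nonzero real polynomial with $q(x_i)\geqslant0$ for all $i$ and $q(x_i)=0$ for $i\in S$. Then $\deg q\geqslant2D(S)-2$.*

*Proof.* Split $V=\{i:q(x_i)=0\}\supset S$ into maximal runs of consecutive indices. Consider a run of length $\ell$ that contains neither $1$ nor $n$. It lies between two nodes at which $q>0$. The number of zeros between these nodes, counted with multiplicity, is even and at least $\ell$. It is therefore at least $2\lceil\ell/2\rceil$.

Each of the at most two remaining runs accounts for at least $\ell\geqslant2\lceil\ell/2\rceil-1$ zeros. Since $D(S)\leqslant D(V)\leqslant\sum_{\text{runs}}\lceil\ell/2\rceil$, the lemma follows. ∎

*Proof of Proposition 2.3.* Constants in this proof depend on $x$ and $\mathbf A$.

**Step 1.** Let $\phi(u)=(1,u,\dots,u^{k_*-1})^\top$, and consider the finitely generated cone
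$$
\mathcal C_t=\Big\{\sum_ib_i\phi(x_i):\ b\in\mathbb R^n,\ b_i\geqslant0\text{ for }i\notin S_t\Big\}.
$$
Its dual cone consists of the polynomials of degree less than $k_*$ that vanish at the active nodes and are nonnegative at the others. By Lemma A.2, this dual cone is $\{0\}$. Hence $\mathcal C_t=\mathbb R^{k_*}$.

Fix representations of the coordinate vectors and of their negatives. By superposition, every $v\in\mathbb R^{k_*}$ has a representation with $\|b\|_1\leqslant C\|v\|_1$ and $b_i\geqslant0$ for $i\notin S_t$.

**Step 2.** Apply this to
$$
v=\int\big(\phi(u-\gamma)-\phi(u)\big)\,d\nu_t(u),
$$
whose norm is $O(\gamma)$. We obtain coefficients $b_{i,t}=O(\gamma)$. For sufficiently small $\gamma$, the measure
$$
\widehat\nu_t=\sum_i(a_{i,t}+b_{i,t})\,\delta_{x_i+\gamma}
$$
is nonnegative. Translation preserves the space of polynomials of degree less than $k_*$, so $\widehat\nu_t$ and $\nu_t$ have the same moments of those orders. Lemma A.1 now gives $\kappa(x,\mathbf A)\geqslant k_*$.

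**Step 3.** For every $g\in C^1([x_1,x_n+1])$, we have
$$
\Big|\int g\,d(\widehat\nu_t-\nu_t)\Big|\leqslant C\gamma\|g\|_{C^1}.
$$
Let $g(u)$ be $e^{i\omega du}$ minus its Taylor polynomial of degree $k_*-1$. Then $\|g\|_{C^1}\leqslant C(\Omega d)^{k_*}$ for $|\omega|\leqslant\Omega$ and $\Omega d\leqslant1$. The Taylor polynomial integrates to zero against $\widehat\nu_t-\nu_t$. Dilating $\widehat\nu_t$ by $d$ gives the required measures $\widehat\mu_t$. ∎

*Proof of Proposition 2.4.* (a) This is the usual argument with double zeros; compare [7, 8]. Use the change of variables of Section 4.1, with $\Lambda$ large enough for the given shape. In this part only, $x_i$ denotes the transformed node $X(y_i)$. Let $s_*=\max_j\min_{t:\,j\in S_t}\#S_t$. For each $j$, choose $t$ with $j\in S_t$ and $\#S_t\leqslant s_*$, and put
$$
Q(u)=\prod_{i\in S_t\setminus\{j\}}(u-x_i)^2 .
$$
Then $Q\geqslant0$ everywhere and $Q(x_j)\geqslant1$.

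Consider the polynomials $\big((u-x_j)^2-\frac1{16}\big)Q(u)$ and $b(u)Q(u)$, with $b$ as in Step 4 of the proof of Theorem 3.3. They have degree at most $2s_*\leqslant2n$ and norm at most $(3L)^{2n}$. Their integrals against the transformed snapshot are at most $-a_{j,t}/16$ and $-a_{j,t}|\Delta_j|/2$, respectively.

Apply Lemma 4.1 as in the proof of Theorem 2.1. If $\sigma\,\mathrm{SRF}^{2s_*}$ is sufficiently small, the first polynomial shows that a solution has exactly $n$ points and that $|\Delta_j|<\frac14$. The second then gives $|\Delta_j|\leqslant C\sigma\,\mathrm{SRF}^{2s_*}$. Hence $\kappa\leqslant2s_*$.

(b) Put $P=\min_tP_t$. We may assume that $P\geqslant1$. For a small $\rho>0$, place sources $2i-1$ and $2i$ at $i-\rho/2$ and $i+\rho/2$. Place the competing points at $i-\rho$ and $i+\rho$. If $n$ is odd, put the last source at $(n+1)/2$ in both configurations.

Replace each mass $a$ at $i\pm\rho/2$ by the mass $3a/4$ at $i\pm\rho$ and the mass $a/4$ at $i\mp\rho$. This preserves mass and mean within each pair, so the moments of order less than $2P$ change by $O(\rho^2)$.

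For snapshot $t$, select $P$ pairs that meet $S_t$. At their centers $i$, consider the functionals
$$
q\mapsto\frac{q(i+\rho)+q(i-\rho)}2,\qquad q\mapsto\frac{q(i+\rho)-q(i-\rho)}{2\rho}.
$$
As $\rho\to0$, they converge to $q(i)$ and $q'(i)$. By Hermite interpolation, these limits form a basis of the dual of the space of polynomials of degree less than $2P$. The moment error can therefore be cancelled by a combination of the above functionals with coefficients $O(\rho^2)$.

This changes the competing amplitudes by $O(\rho)$, and only in the selected pairs. Before the correction, both amplitudes in such a pair are at least a quarter of the smallest positive entry of $\mathbf A$. They remain positive for small $\rho$. Dividing all locations by $\rho$ produces a shape, and Lemma A.1 applies with $k=2P$.

(c) We apply the interlacing construction of [5] to each snapshot. Let $\widehat x_i=x_i+\frac12$, and write $s_t=\#S_t$. We may assume that all $s_t\geqslant1$.

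The divided difference on the $2s_t$ points $x_i,\widehat x_i$, $i\in S_t$, annihilates the polynomials of degree at most $2s_t-2$. Its coefficients are nonzero and alternate in sign. Since the two families of points interlace, the coefficients have one sign at the $x_i$ and the opposite sign at the $\widehat x_i$. Take their moduli as the true and the competing amplitudes, respectively. Lemma A.1 applies with $k=2\min_ts_t-1$. ∎

## Appendix B. Some estimations

**Lemma B.1.** *Let $B$ consist of $\ell\geqslant2$ consecutive integers, and let $S$ contain each of them independently with probability $p$. Then*
$$
\mathbb P\big(D(S,B)\leqslant m\big)=\mathbb P\big(\mathrm{Bin}(\ell-m,p)\leqslant m\big),\qquad 0\leqslant m\leqslant\ell . \tag{B.1}
$$
*Consequently, as $\ell\to\infty$,*
$$
\mathbb P\big(2D(S,B)\leqslant\beta\ell\big)=e^{-\ell I(\beta)+o(\ell)}\qquad\text{for }0<\beta<\beta_0 .
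$$
*For $\beta_0<\beta<1$, there are $C,c>0$, depending on $p$ and $\beta$, such that $\mathbb P(2D(S,B)>\beta\ell)\leqslant Ce^{-c\ell}$.*

*Proof.* Take $B=\{1,\dots,\ell\}$ and extend the Bernoulli sequence to all positive integers. Scan the sites from the left. After an inactive site, move one step. After an active site, mark it and move two steps.

The marked sites are at least two apart, so no pair covers two of them. Conversely, every active site is marked or directly follows a marked site. One pair per marked site in $B$ therefore suffices, where we use $\{\ell-1,\ell\}$ if $\ell$ is marked. Hence $D(S,B)$ is the number of marked sites in $B$.

The inspected sites form a sequence of independent Bernoulli trials. If the $(m+1)$-th success occurs at trial $N$, the corresponding site is $N+m$. Thus $D(S,B)\leqslant m$ exactly when the first $\ell-m$ trials contain at most $m$ successes. This proves (B.1).

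Now take $m=\lfloor\beta\ell/2\rfloor$. Then
$$
\frac{\ell-m}{\ell}\to1-\frac\beta2,\qquad \frac m{\ell-m}\to\frac\beta{2-\beta},
$$
and the last limit equals $p$ precisely when $\beta=\beta_0$. The two estimates follow from Cramér's theorem for the binomial distribution and from Hoeffding's inequality, respectively. ∎

## References

[1] P. Liu, S. Yu, O. Sabet, L. Pelkmans and H. Ammari. Mathematical foundation of sparsity-based multi-snapshot spectral estimation. arXiv:2202.11189.

[2] W. Li, Z. Zhu, W. Gao and W. Liao. Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation. *IEEE Trans. Signal Process.* 70, 2022. arXiv:2105.14304.

[3] W. Huang and P. Liu. Stability analysis of single- and multi-snapshot ESPRIT. arXiv:2611.13633, 2026.

[4] D. Batenkov, G. Goldman and Y. Yomdin. Super-resolution of near-colliding point sources. *Inf. Inference* 10(2):515–572, 2021.

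[5] P. Liu, Y. He and H. Ammari. A mathematical theory of resolution limits for super-resolution of positive sources. arXiv:2211.13541.

[6] P. Liu and H. Ammari. Super-resolution of positive near-colliding point sources. arXiv:2212.00536.

[7] V. I. Morgenshtern and E. J. Candès. Super-resolution of positive sources: the discrete setup. *SIAM J. Imaging Sci.* 9, 2016. arXiv:1504.00717.

[8] Q. Denoyelle, V. Duval and G. Peyré. Support recovery for sparse super-resolution of positive measures. *J. Fourier Anal. Appl.* 23, 2017.

[9] D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7:225–232, 1963.

[10] D. L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA* 102, 2005.

[11] R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.* 42, 2021.

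[12] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9:29–32, 1934.

[13] E. Betzig et al. Imaging intracellular fluorescent proteins at nanometer resolution. *Science* 313, 2006.

[14] M. J. Rust, M. Bates and X. Zhuang. Sub-diffraction-limit imaging by stochastic optical reconstruction microscopy (STORM). *Nature Methods* 3, 2006.

[15] A. R. Small. Theoretical limits on errors and acquisition rates in localizing switchable fluorophores. *Biophys. J.* 96, 2009. arXiv:0809.4066.
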